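# Synthesizing Non-Trivial Linear Loops of Given Size over the Algebraic Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Humenberger and Kovács gave a sound and complete procedure for synthesizing a linear loop with $s$ variables and algebraic coefficients from a polynomial invariant. Their theorem allows loops that never change state, and they left a precise complexity analysis open. We give two complete algorithms for invariants of degree $D$ in the program variables. Both guarantee that the reachable states have at least a prescribed dimension, for instance that they form an infinite set. Up to factors polynomial in the input length, the first runs in deterministic time $D^{O(s^2)}$. The second is randomized, runs in time $2^{O(s^4\log s)}D^{O(s)}$, and encodes its output by straight-line programs. For densely written invariants, synthesis is thus fixed-parameter tractable in $s$, with bounded error. Under the randomized Exponential Time Hypothesis, neither exponent of $D$ can be lowered in order of magnitude. In particular, time $2^{o(s^2)}$ is impossible already for quadratic invariants when one designated variable must take infinitely many values.

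## 1 Introduction

Loop synthesis starts from an invariant and asks for a loop that maintains it. For invariants given by polynomial equalities, Humenberger and Kovács [15] translated this task into polynomial constraint problems (PCPs), one for each integer partition of the number $s$ of program variables. Their main theorem says that the resulting algorithm is sound, and complete for linear loops of size $s$.

We address two questions that this theorem leaves open. One is how to guarantee that the loop does something useful. The other, raised in [15], is the complexity of synthesis. For invariants of degree $D$, the PCPs of [15] have $\Theta(s^2)$ unknowns and degree up to $D^{O(s)}$, so general bounds for constraint solving give time $D^{O(s^3)}$. Finding a single state that satisfies the invariant takes only $D^{O(s)}$.

**Motivating Example.** Both of the following loops have the invariant $x^2=y^3$.

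```
(x, y) ← (1, 1)                 (x, y) ← (1, 1)
while true do                   while true do
    (x, y) ← (-x, y)                (x, y) ← (8x, 4y)
end                             end
```

The left loop visits two states. The states of the right loop are Zariski dense in the curve. The right loop works because its eigenvalues satisfy $8^2=4^3$. With $s$ variables, a direct search through the possible systems of such relations has $D^{\Theta(s^2)}$ cases.

**Non-Trivial Loop Synthesis.** Let $\pi$ be the projection onto the first $d$ of the $s$ variables, which we call *observed*. We study the following task.

> **Problem (Loop Synthesis).** Given $p_1,\dots,p_m\in\mathbb Z[x_1,\dots,x_s]$ and integers $0\le r\le d\le s$, find $A\in\bar{\mathbb Q}^s$ and $B\in \mathrm{GL}_s(\bar{\mathbb Q})$ such that
>
> 1. $p_i(B^nA)=0$ for all $i$ and all $n\in\mathbb N$, and
> 2. the Zariski closure of $\{\pi B^nA : n\in\mathbb N\}$ has dimension at least $r$,
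>
> or report that no such pair exists.

Throughout, $D\geq2$ bounds the degrees of the $p_i$, and $\|p\|$ is their bit length as lists of monomials.

- The case $r=0$ is the existence problem solved in [15].
- The case $r=1$ asks for infinitely many observed states. For $d=s$, this is the *weak synthesis* problem of [1], taken over $\bar{\mathbb Q}$.
- If the $p_i$ involve only observed variables and define an irreducible variety of dimension $r$, we ask for a loop whose strongest algebraic invariant on these variables is that variety. The loop may use $s-d$ auxiliary variables.

**Contributions.**

- We solve the problem deterministically in time $D^{O(s^2)}\|p\|^{O(1)}$ (Theorem 8). This algorithm adapts a lattice enumeration from [2].
- Our main result is a bounded-error randomized algorithm with running time $2^{O(s^4\log s)}D^{O(s)}\|p\|^{O(1)}$ (Theorem 12). Its output is encoded by straight-line programs. The exponent of $D$ is linear in $s$, although the update matrix has $s^2$ unknown entries. We know of no earlier bound of the form $f(s)D^{O(s)}$, even for $r=1$.
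- Assuming the randomized Exponential Time Hypothesis, we exclude time $f(s)D^{o(s)}\|p\|^{O(1)}$ for $d=s$, $r=1$. We also exclude time $2^{o(s^2)}\|p\|^{O(1)}$ for $D=2$, $d=r=1$ (Theorem 15).

## 2 Preliminaries

We regard $\bar{\mathbb Q}$ as a subfield of $\mathbb C$ and take varieties over $\mathbb C$. For an integer matrix $E$ and a tuple $t$, we write $t^E$ for the vector with $j$th entry $\prod_i t_i^{E_{ji}}$.

### 2.1 Polynomial Constraints and Generic Computations

Our PCPs are finite sets of polynomial equations. A *univariate representation* of a finite set of points consists of a monic squarefree polynomial $q(T)$ and polynomials $\eta_1(T),\eta_2(T),\dots$. The points are the values of $(\eta_1,\eta_2,\dots)$ at the roots of $q$.

The next result follows from real sampling, applied to the sum of the squares of the real and imaginary parts of the equations.

**Theorem 1** ([3, Chapters 12–13]). *For a PCP over $\mathbb Z$ of bit length $L$ and degree $\delta\ge2$ in $n$ unknowns, one can decide solvability over $\mathbb C$, and compute an algebraic solution if there is one, in time $\delta^{O(n)}L^{O(1)}$.*

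A *generic computation* performs field operations and zero tests at unit cost. It may also request *generic constants* $\lambda_1,\lambda_2,\dots$, which are complex numbers algebraically independent over $\mathbb Q$. Its run does not depend on the choice of these numbers. The *current field* $\mathbb F$ is generated over $\mathbb Q$ by the constants requested so far. The following simulation is standard.

**Lemma 2.** *A generic computation with a given bound of $\theta$ steps, on integer inputs of bit length $L$, can be simulated in randomized time $(\theta L)^{O(1)}$. With probability at least $2/3$, the simulation follows the same branches and returns the output with the $\lambda_i$ specialized to integers. The resulting rational numbers are given by straight-line programs.*

*Proof.* Store numerators and denominators separately. They are integer polynomials in the $\lambda_i$ of degree at most $2^\theta$, with division-free straight-line programs of length $O(\theta+L)$. To preserve all tests and divisions, at most $\theta$ of these polynomials must remain nonzero. By the Schwartz–Zippel lemma, random integers with $O(\theta)$ bits achieve this with probability at least $9/10$. Whether a straight-line program computes the integer zero can be tested in randomized polynomial time, with exponentially small error [21]. ∎

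### 2.2 Number Sequences

The sequences $(n^j\omega^n)_{n\ge0}$, for distinct pairs $(j,\omega)\in\mathbb N\times\mathbb C^*$, are linearly independent [18]. This has the following immediate consequence.

**Lemma 3.** *If $\tau_1,\dots,\tau_k\in\mathbb C^*$ are multiplicatively independent, then the points $(n,\tau_1^n,\dots,\tau_k^n)$, $n\in\mathbb N$, are Zariski dense in $\mathbb C\times(\mathbb C^*)^k$.*

### 2.3 Multiplier Ideals

An effective $\mathbb Q$-divisor $\Theta$ on a smooth variety $Z$ has a multiplier ideal $\mathcal J(Z,\Theta)\subseteq\mathcal O_Z$. We use these ideals only to prove Lemma 10. The algorithms never compute them.

**Theorem 4** ([20, Chapter 9]). *Let $N=\dim Z$.*

1. *Give local coordinates at $z\in Z$ positive integer weights. If the weighted order of $\Theta$ at $z$ is at least the sum of the weights, then $\mathcal J(Z,\Theta)$ vanishes at $z$.*
2. *If $Z'\subset Z$ is a smooth irreducible hypersurface not contained in the support of $\Theta$, and $0\le\gamma<1$ is rational, then $\mathcal J(Z',\Theta|_{Z'})\subseteq\mathcal J(Z,\Theta+\gamma Z')\cdot\mathcal O_{Z'}$.*
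3. *If $Z$ is a curve, then $\mathcal J(Z,\Theta)=\mathcal O_Z(-\lfloor\Theta\rfloor)$.*
4. *If $Z$ is projective, $\mathcal A$ is very ample, and $a$ is an integer with $a\mathcal A-\Theta$ ample, then $\mathcal O_Z(K_Z+(a+N)\mathcal A)\otimes\mathcal J(Z,\Theta)$ is globally generated.*

Items 1 and 3 follow from the definition; for item 1, use the exceptional divisor of the weighted blow-up. Item 2 is the restriction theorem [20, Theorem 9.5.1 and Corollary 9.5.6]. Item 4 is a consequence of Nadel vanishing [20, Proposition 9.4.26].

## 3 Programming Model

A pair $(A,B)$ stands for the loop
$$x\gets A;\quad\textbf{while } \mathit{true}\ \textbf{do}\ x\gets Bx\ \textbf{end}.$$
These are the non-parameterized loops of [15]. Affine updates are obtained by keeping one variable equal to $1$.

**Remark.** The invariants of [15] may also mention the initial state, in the form $p(B^nA,A)=0$. Without a non-triviality condition, such a loop exists exactly when $p(x,x)=0$ is solvable, since one may take $B=I$. This is covered by our case $r=0$. For $r\ge1$ we treat only invariants in the current state.

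We first replace the states of a loop by a monomial parametrization.

**Lemma 5.** *If the synthesis problem has a solution, then there are $P\in\mathrm{GL}_s(\mathbb C)$, $v\in\mathbb C^s$ and $E\in\mathbb Z^{s\times(s+1)}$ such that, identically in $t$,*
$$p_i\big(P\operatorname{diag}(t^E)\,v\big)=0\quad\text{for all } i,\qquad\text{and}\qquad\operatorname{rank}\big(\pi P\operatorname{diag}(v)E\big)\ge r .$$

*Proof.* Let $(A,B)$ be a solution. Choose $e\ge1$ such that the eigenvalues of $B^e$ generate a torsion-free group. The observed states on some residue class modulo $e$ have a closure of dimension at least $r$. Replacing $(A,B)$ by a suitable $(B^jA,B^e)$, we may therefore assume that the eigenvalues of $B$ are Laurent monomials in multiplicatively independent numbers $\tau_1,\dots,\tau_k$, with $k\le s$.

Let $\exp(\mathcal N)$ be the unipotent part of $B$, and decompose $A=\sum_\omega A_\omega$ along the generalized eigenspaces. Then
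$$B^nA=\sum_{\omega,j} n^j\omega^n\,\mathcal N^jA_\omega/j!\,.$$
Since $\mathcal N$ is nilpotent and preserves each generalized eigenspace, the nonzero vectors $\mathcal N^jA_\omega/j!$ are linearly independent. Extend them to the columns of an invertible matrix $P$, and let $v\in\{0,1\}^s$ mark the original columns. For a suitable $E$, padded with zeros, the map $\Phi(t)=P\operatorname{diag}(t^E)v$ satisfies
$$B^nA=\Phi(n,\tau_1^n,\dots,\tau_k^n,1,\dots,1).$$

By Lemma 3, $p_i\circ\Phi=0$ and the image of $\pi\Phi$ has dimension at least $r$. Hence the matrix with columns $t_i\,\partial(\pi\Phi)/\partial t_i$ has rank at least $r$ at some $t_*\in(\mathbb C^*)^{s+1}$. There it equals $\pi P\operatorname{diag}(t_*^E)\operatorname{diag}(v)E$. Replace $v$ by $\operatorname{diag}(t_*^E)v$. ∎

**Example 6.** The loop with initial state $(0,0,1)$ and update $x\gets(x_1+2x_2+x_3,\ x_2+x_3,\ x_3)$ has states $(n^2,n,1)$. Its parametrization is $(t^2,t,1)$. Substituting $t=2^n$ gives a loop with matrix $\operatorname{diag}(4,2,1)$ and the same polynomial invariants.

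## 4 Synthesizing Non-Trivial Loops

### 4.1 Setting and Overview

We describe solvability in two ways. The first enumerates the exponents in Lemma 5 and leads to Section 4.2. The second treats the exponents as complex unknowns and leads to Sections 4.3–4.5.

**The constraints $\mathcal C_\Gamma$.** For $\Gamma\in\{-D,\dots,D\}^{s\times s}$, Cramer's rule gives a matrix $F=F_\Gamma\in\mathbb Z^{s\times s}$ whose columns span $\ker\Gamma$ and whose entries have absolute value at most $(sD)^s$. Let $\rho$ be the tuple of the first $s$ primes, and put $\Omega_\Gamma=\operatorname{diag}(\rho^{F})$.

The PCP $\mathcal C_\Gamma$ has unknown matrices $P,Q,U,V$ and an unknown vector $v$. It consists of the equations
$$PQ=I_s,\qquad U\,\pi P\operatorname{diag}(v)F\,V=I_r,$$
and of the equations stating that all coefficients of the Laurent polynomials $p_i(P\operatorname{diag}(t^F)v)$ in $t$ vanish.

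**The invariant set $W$.** Let $z=(x,P,Q,E)$, where $P,Q$ are $s\times s$ matrices and $E$ is an $s\times(s+1)$ matrix of indeterminates. There are $N=3s^2+2s$ variables in total. For the columns $E_0,\dots,E_s$ of $E$, define
$$L_i=P\operatorname{diag}(E_i)\,Q,\qquad \xi_i=\sum_{j=1}^s (L_ix)_j\,\frac{\partial}{\partial x_j}.$$
Let $\mathcal G$ consist of the polynomials $p_i(x)$ and the entries of $PQ-I$. Let $\mathfrak a\subseteq\mathbb Q[z]$ be the smallest ideal that contains $\mathcal G$ and is stable under all $\xi_i$. Let $W\subseteq\mathbb C^N$ be its zero set.

If $PQ=I$, the $L_i$ commute and $\exp(\sum w_iL_i)=P\operatorname{diag}(e^{Ew})Q$. The iterated derivatives of $p_j$ under the $\xi_i$ are then the partial derivatives at $w=0$ of $p_j(\exp(\sum w_iL_i)x)$. Therefore
$$z\in W\iff PQ=I\ \text{ and }\ p_j\big(P\operatorname{diag}(e^{Ew})Qx\big)=0\ \text{ for all } j \text{ and all } w\in\mathbb C^{s+1}.\tag{1}$$

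Let $\mathcal M$ be the set of $r\times r$ minors of $\pi P\operatorname{diag}(Qx)E$, with $\mathcal M=\{1\}$ if $r=0$. For a complex matrix $E$, and with $\alpha,\beta$ ranging over row vectors, put
$$\Lambda(E)=\{\alpha-\beta:\ \alpha,\beta\in\mathbb N^s,\ |\alpha|,|\beta|\le D,\ \alpha E=\beta E\}.$$

**Proposition 7.**

1. *If the synthesis problem has a solution, then some $\mu\in\mathcal M$ is nonzero at some point of $W$.*
2. *Let $(x,P,Q,E)$ be such a point. Let the rows of $\Gamma$ lie in $\Lambda(E)$ and span the same space as $\Lambda(E)$. Then $P$, $Q$ and $v=Qx$ extend to a solution of $\mathcal C_\Gamma$.*
3. *Every algebraic solution of any $\mathcal C_\Gamma$ gives a solution $A=Pv$, $B=P\Omega_\Gamma Q$ of the synthesis problem.*

*Proof.* For item 1, take $P,v,E$ from Lemma 5, put $x=Pv$ and $Q=P^{-1}$, and apply (1).

For item 2, write $p_j(P\operatorname{diag}(y)v)=\sum_{|\alpha|\le D}c_\alpha y^\alpha$. By (1), the function $\sum c_\alpha e^{\alpha Ew}$ is zero. Exponentials of distinct linear forms are linearly independent, so the $c_\alpha$ sum to zero over each class of indices with equal $\alpha E$. By the choice of $\Gamma$, the equality $\alpha E=\beta E$ implies $\alpha F=\beta F$. Thus $\sum c_\alpha t^{\alpha F}=0$, which gives the coefficient equations. Moreover, $\Gamma E=0$, so the columns of $E$ lie in the column space of $F$. Hence $\pi P\operatorname{diag}(v)F$ has rank at least $r$, and suitable $U,V$ exist.

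For item 3, put $\Phi(t)=P\operatorname{diag}(t^F)v$. Then $B^nA=\Phi(\rho_1^n,\dots,\rho_s^n)$, so the invariants hold. By Lemma 3, the observed states are dense in the image of $\pi\Phi$. The Jacobian of $\pi\Phi$ at $(1,\dots,1)$ is $\pi P\operatorname{diag}(v)F$, so this image has dimension at least $r$. ∎

### 4.2 A Deterministic Algorithm

A PCP over $\mathbb Z$ with a complex solution has an algebraic one. By Proposition 7, it therefore suffices to solve $\mathcal C_\Gamma$ for every $\Gamma$.

**Theorem 8.** *Loop synthesis has a sound and complete deterministic algorithm with running time $D^{O(s^2)}\|p\|^{O(1)}$. Whenever a loop exists, the algorithm returns one whose matrix is diagonalizable with positive rational eigenvalues.*

*Proof.* There are $(2D+1)^{s^2}$ matrices $\Gamma$. Each $\mathcal C_\Gamma$ has $O(s^2)$ unknowns and degree at most $2D$. By Theorem 1, it can be written down and solved within the stated bound. The matrix $\Omega_\Gamma$ has bit length $(sD)^{O(s)}\le D^{O(s^2)}$. ∎

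### 4.3 Computing with Low Degree in the Matrix Entries

To replace $D^{O(s^2)}$ by $D^{O(s)}$, we use only polynomials whose degree in the matrix entries is independent of $D$. Call $x_1,\dots,x_s$ *heavy* and the other variables *light*. Define
$$R_k=\{f\in\mathbb C[z]:\ f\text{ has degree}\le kD\text{ in the heavy and}\le k\text{ in the light variables}\}.$$
Then $R_kR_\ell\subseteq R_{k+\ell}$, $\ \xi_iR_k\subseteq R_{k+3}$, and $\dim R_k\le(k+1)^ND^s$.

The next lemma is a weighted form of Canny's deformation method [6].

**Lemma 9.** *Let $f_1,\dots,f_a,g\in R_k$ have coefficients in the current field $\mathbb F$, and let $S=\{f_1=\dots=f_a=0,\ g\ne0\}$. A generic computation with a number of steps polynomial in $a$ and $(Nk)^ND^s$ finds:*

1. *univariate representations of finitely many points of $S$, including a generic point over $\bar{\mathbb F}$ of every irreducible component of $S$;*
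2. *for any $\ell\le k$, a basis of the space of polynomials in $R_\ell$ that vanish on $S$.*

*Proof.* Add a light variable $z_{N+1}$ and the equation $z_{N+1}g=1$. This makes $S$ a closed subset of $\mathbb C^n$, where $n=N+1$.

*Reduction to isolated zeros.* For each $j=0,\dots,N$, add $j$ affine equations with generic coefficients. They meet every $j$-dimensional component of $S$ in a finite nonempty set, and they miss every $\bar{\mathbb F}$-variety of smaller dimension. These intersection points are therefore generic on their component and are isolated zeros of the enlarged system.

Replace the system by $n$ generic linear combinations $\varphi_1,\dots,\varphi_n$ of its equations. Each combination cuts every component outside the common zero set properly, so isolated zeros remain isolated. It now suffices to represent a finite set containing all isolated zeros of $\varphi$. Points outside $S$ can afterwards be removed by taking gcds of $q$ with the original equations evaluated at $\eta(T)$.

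*Deformation.* Give heavy variables weight $1$ and light variables weight $D$. Each $\varphi_i$ has weighted degree at most $(2k+1)D$. Choose $e_i$ so that $z_i^{e_i}$ has weight $(2k+2)D$. With a parameter $\sigma$, consider
$$z_i^{e_i}=\sigma\varphi_i(z),\qquad i=1,\dots,n.\tag{2}$$
The leading monomials $z_i^{e_i}$ are pairwise coprime. The quotient algebra is thus free over the polynomial ring in $\sigma$, with basis the monomials $z^\alpha$ having all $\alpha_i<e_i$.

There are $(Nk)^{O(N)}D^s$ monomials of weight at most $n(2k+2)D$. Compute their normal forms in order of increasing weight. Each use of (2) lowers the weight, so the degree in $\sigma$ of a normal form is at most the weight. This yields the matrices $M_i(\sigma)$ of multiplication by $z_i$.

*Passing to the limit.* Choose new generic constants $\lambda=(\lambda_1,\dots,\lambda_n)$. For each $i$, compute by interpolation the polynomial in $\sigma,T,b$
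$$\det\Big(TI-\sum_j\lambda_jM_j-bM_i\Big)=\prod_\zeta\big(T-\lambda\cdot\zeta-b\zeta_i\big).$$
Here $\zeta$ ranges, with multiplicity, over the solutions of (2) in Puiseux series in $1/\sigma$. Take the leading coefficient in $\sigma$. An unbounded $\zeta$ contributes a nonzero factor free of $T$. A bounded $\zeta$ with limit $\eta$ contributes $T-\lambda\cdot\eta-b\eta_i$. The monic squarefree part in $T$ is therefore
$$\psi_i(T,b)=\prod_\eta(T-\lambda\cdot\eta-b\eta_i),$$
where $\eta$ ranges over the distinct limits. The polynomial $q(T)=\psi_i(T,0)$ has the simple roots $\lambda\cdot\eta$, and
$$\eta_i=-(\partial_b\psi_i/\partial_T\psi_i)(\lambda\cdot\eta,0).$$
This gives a univariate representation of the limits.

Every isolated zero $\eta$ of $\varphi$ is such a limit. Indeed, the equations $\varphi_i=\varepsilon z_i^{e_i}$ in the $n+1$ variables $(z,\varepsilon)$ have a curve of solutions through $(\eta,0)$. This curve does not lie in $\varepsilon=0$, because $\eta$ is isolated. All degrees and matrix sizes above are polynomial in $(Nk)^ND^s$, which proves item 1.

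For item 2, repeat item 1 with new constants $\dim R_\ell$ times. Maintain the subspace of $R_\ell$ that vanishes at all points found. It is defined by linear equations over the current field, obtained by reduction modulo the polynomials $q$. If this subspace does not vanish on $S$, then it does not vanish at all points of the next round, and its dimension drops. ∎

### 4.4 Halving Orders of Vanishing

We cannot apply Lemma 9 directly to $W$. Every application of a $\xi_i$ raises the light degree, and we have no bound independent of $D$ on the number of applications needed to generate $\mathfrak a$. We instead approach $W$ through smooth varieties, adding one equation at a time.

**Charts.** A *chart* consists of polynomials $g_1,\dots,g_c\in R_k$, where $k\ge2$, and of $c$ *pivot* variables. Let $\Delta$ be the Jacobian determinant of the $g_j$ with respect to the pivots, and put
$$Y=\{g_1=\dots=g_c=0,\ \Delta\ne0\}.$$
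This set is smooth, and the non-pivot variables are local coordinates at each of its points. For $c=0$ we have $\Delta=1$ and $Y=\mathbb C^N$.

For $z\in Y$, let $\operatorname{ord}_z h\in\mathbb N\cup\{\infty\}$ be the order of vanishing of $h|_Y$ at $z$. For a set $H$ of polynomials, let $\operatorname{ord}_zH$ be the least order of its elements, or $\infty$ if $H$ is empty.

For a non-pivot $z_i$, let $\partial_ih$ be the Jacobian determinant of $(g_1,\dots,g_c,h)$ with respect to the pivots followed by $z_i$. The derivation $\partial_i$ annihilates the $g_j$ and maps $R_\ell$ to $R_{\ell+Nk}$. On $Y$, it is $\Delta$ times the derivative in the local coordinate $z_i$.

Consequently, if $\operatorname{ord}_zh\ge o$, then any product of $o$ of these derivations, applied to $h$ and evaluated at $z$, gives $\Delta(z)^o$ times the corresponding coordinate derivative. Writing $\partial^\alpha$ for such products in a fixed order, we obtain
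$$\operatorname{ord}_zh\ge o\iff(\partial^\alpha h)(z)=0\ \text{ for all }|\alpha|<o.\tag{3}$$

Differentiation can thus turn a polynomial of finite positive order into one of order one, which may serve as a new chart equation. However, each step raises the degree. The following lemma lowers large orders without raising it.

**Lemma 10 (Halving).** *Let $\ell=4Nk$ and $H\subseteq R_\ell$. Put*
$$\Sigma=\{z\in Y:\operatorname{ord}_zH\ge2N\},$$
*and let $H'$ be a basis of the space of polynomials in $R_\ell$ that vanish on $\Sigma$. Then $\operatorname{ord}_zH'\le\frac12\operatorname{ord}_zH$ for every $z\in Y$.*

*Proof.* Fix $z$ with $o=\operatorname{ord}_zH<\infty$, and take $h\in H$ of order $o$ at $z$. If $o=0$, we are done because $h$ vanishes on $\Sigma$. Suppose $o\ge1$, so that $c<N$. On $\mathbb C^N$, put
$$\gamma=1-\frac1{2N},\qquad\Theta=\tfrac12\operatorname{div}h+\gamma\sum_{j=1}^c\operatorname{div}g_j,\qquad\mathcal J=\mathcal J(\mathbb C^N,\Theta).$$

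*The ideal $\mathcal J$ is generated by elements of $R_\ell$.* Let $Z=\mathbb P^s\times\mathbb P^{N-s}$ and $\mathcal A=\mathcal O(D,1)$. The sections of $j\mathcal A$ are the elements of $R_j$. Viewing $h$ and the $g_j$ as sections extends $\Theta$ to an effective divisor on $Z$ of class $(2Nk+\gamma ck)\mathcal A$. Theorem 4(4) applies with $a=3Nk$. Since $a+N\le\ell$ and $K_Z$ has negative bidegree, the generating sections restrict to elements of $R_\ell$.

*The ideal $\mathcal J$ vanishes on $\Sigma$.* At a point of $\Sigma$, use as coordinates the $g_j$ with weight $2N$ and the centered non-pivots with weight $1$. Every monomial in the expansion of $h$ either contains some $g_j$ or has degree at least $2N$ in the non-pivots. So $h$ has weighted order at least $2N$. The weighted order of $\Theta$ is then at least
$$N+(2N-1)c=2Nc+(N-c),$$
which is the sum of the weights. Theorem 4(1) applies.

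*The ideal $\mathcal J$ has order at most $o/2$ at $z$.* Near $z$, cut $\mathbb C^N$ successively by $g_1,\dots,g_c$ and then by $N-c-1$ general hyperplanes through $z$. This gives a flag of smooth subvarieties. It ends in a curve $C\subseteq Y$ on which $h$ has order $o$.

Apply Theorem 4(2) along the flag, with coefficient $\gamma$ in the first $c$ steps and $0$ afterwards. The support condition holds because neither $h$ nor any $g_j$ still to be used vanishes identically on the next member of the flag. We get
$$\mathcal J\big(C,\tfrac12\operatorname{div}h|_C\big)\subseteq\mathcal J\cdot\mathcal O_C .$$
By Theorem 4(3), some generator $f\in R_\ell$ of $\mathcal J$ has order at most $o/2$ at $z$ on $C$, and hence also on $Y$. As $f$ vanishes on $\Sigma$, it lies in the span of $H'$. ∎

**The halving sequence.** For a given chart, define
$$H_0=\mathcal G\cup\{\xi_ig_j: 0\le i\le s,\ 1\le j\le c\}\subseteq R_\ell,\qquad H_{j+1}=H_j',$$
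and put $\kappa=\lfloor N\log_2(2\ell D)\rfloor+1$.

**Lemma 11.** *Let $z\in Y$ and $o_j=\operatorname{ord}_zH_j$.*

1. *If $o_0=\infty$, then $z\in W$ and $H_\kappa$ vanishes at $z$.*
2. *If $o_0<\infty$, then $o_\kappa=0$.*
3. *If $1\le o_0<\infty$, then $1\le o_j<2N$ for some $j<\kappa$.*

*Proof.* In item 1, the ideal $(g_1,\dots,g_c)$ of the local ring of $\mathbb C^N$ at $z$ contains $H_0$. It therefore contains $\mathcal G$ and is stable under the $\xi_i$. So it contains $\mathfrak a$, and $z\in W$. Also, $H_0$ vanishes on the component of $Y$ through $z$. By induction, so does every $H_j$.

In item 2, suppose $o_0\ge1$ and take $h\in H_0$ of that order. Then $z$ is an isolated zero, of multiplicity $o_0$, of $g_1,\dots,g_c,h$ and $N-c-1$ general affine forms vanishing at $z$. All these polynomials have total degree at most $2\ell D$. Bézout's inequality gives $o_0\le(2\ell D)^N<2^\kappa$. This bound is trivial if $o_0=0$. Lemma 10 now gives $o_\kappa<1$.

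In item 3, take the first $j$ with $o_j<2N$. Either $j=0$, or $o_{j-1}\ge2N$ and $H_j$ vanishes at $z$ by construction. In both cases $o_j\ge1$, so $j<\kappa$ by item 2. ∎

### 4.5 A Fixed-Parameter Algorithm

For a chart with $c$ equations we use $k=2(6N^2)^c$. The following generic computation starts with the empty chart. It reports that no loop exists if it ends without finding a point.

> **Algorithm 1.** Search$(g_1,\dots,g_c;\ \text{pivots})$
>
> 1. Compute $H_0,\dots,H_\kappa$, using (3) and Lemma 9(2).
> 2. For each $\mu\in\mathcal M$, apply Lemma 9(1) to $\{z\in Y: H_\kappa\text{ vanishes at }z,\ \mu(z)\ne0\}$. If this set is nonempty, stop the whole search and return a univariate representation of a nonempty set of its points.
> 3. For each $j<\kappa$, form one linear combination $h_j$ of $H_j$ with new generic coefficients.
> 4. For each $j<\kappa$, each $\alpha$ with $|\alpha|\le2N-2$, and each non-pivot $z_i$, call Search$(g_1,\dots,g_c,\partial^\alpha h_j;\ \text{pivots},z_i)$.

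The new equation in Step 4 lies in $R_{\ell+2N^2k}\subseteq R_{6N^2k}$, as the next level requires. The recursion has depth at most $N$.

**Theorem 12.** *Loop synthesis has a randomized algorithm with error probability at most $1/3$ and running time*
$$2^{O(s^4\log s)}\,D^{O(s)}\,\|p\|^{O(1)}.$$
*It returns a loop $(A,B)$ in a univariate representation whose rational coefficients are given by straight-line programs.*

*Proof.* We analyze Algorithm 1 as a generic computation and then apply Lemma 2.

*Soundness.* A point returned in Step 2 has $o_\kappa\ge1$. By Lemma 11, it has $o_0=\infty$ and lies in $W$. Some $\mu\in\mathcal M$ is nonzero there, so a loop exists by Proposition 7.

*Completeness.* Suppose that a loop exists. By Proposition 7(1), some minimal prime $\mathfrak p\subseteq\mathbb Q[z]$ over $\mathfrak a$ omits some $\mu\in\mathcal M$. In characteristic zero, the minimal primes over an ideal stable under a derivation are themselves stable [22]. Thus $\xi_i\mathfrak p\subseteq\mathfrak p$.

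Choose $\zeta\in\mathbb C^N$ whose ideal over $\mathbb Q$ is $\mathfrak p$. Since the run does not depend on the values of the generic constants, we may take them algebraically independent over $\mathbb Q(\zeta)$. Clearing denominators and comparing coefficients in these constants shows that, for every polynomial $g$ over the current field,
$$g(\zeta)=0\ \Longrightarrow\ (\xi_ig)(\zeta)=0.\tag{4}$$

Assume that the search fails. Take a visited chart $Y$ that contains $\zeta$ and has $c$ maximal. By (4), $H_0$ vanishes at $\zeta$. If its order there were infinite, Step 2 would succeed by Lemma 11(1). So the order is finite and positive, and in particular $c<N$.

Lemma 11(3) gives $j<\kappa$ with $1\le o=\operatorname{ord}_\zeta H_j<2N$. By (3) and the genericity of the coefficients, $\operatorname{ord}_\zeta h_j=o$. Hence there are $\alpha$ with $|\alpha|=o-1$ and a non-pivot $z_i$ such that
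$$(\partial^\alpha h_j)(\zeta)=0,\qquad(\partial_i\partial^\alpha h_j)(\zeta)\ne0.$$
These two polynomials are the new equation and the Jacobian determinant of a chart visited in Step 4. That chart contains $\zeta$, contradicting the maximality of $c$.

*Cost.* All polynomials passed to Lemma 9 lie in $R_{k'}$ for $k'=2(6N^2)^{N+1}$. Each system in Step 1 uses at most $8^N$ derivatives of each element of $H_j$. Furthermore, $|\mathcal M|\le2^{O(s)}$ and $\kappa\le N^{O(1)}\log D$. The work per chart is therefore polynomial in $m$ and $2^{N^2\log N}D^s$.

Each chart has at most $\kappa\,8^NN$ children. Since $(\ln D)^N\le N!\,D$, the number of charts is at most
$$2^{O(N^2)}(\log D)^N\le2^{O(N^2)}D.$$
With $N=O(s^2)$, this gives the stated bound.

*Output.* Let $q$ be the polynomial of the returned representation. For all $\alpha,\beta\in\mathbb N^s$ with $|\alpha|,|\beta|\le D$, take the gcd of $q$ with each entry of $(\alpha-\beta)E$. Whenever it is a nonconstant proper factor, replace $q$ by it. After these $D^{O(s)}$ tests, $\Lambda(E)$ is known and is the same at all roots of $q$. Choose $\Gamma$ as in Proposition 7(2), and output $A=x$ and $B=P\Omega_\Gamma Q$. Also compute the inverse $\mu'$ of $\mu$ modulo $q$.

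By the proof of Proposition 7, correctness of the output follows from these identities modulo the monic polynomial $q$: the coefficient equations of $\mathcal C_\Gamma$ with $v=Qx$, together with $PQ=I$, $\Gamma E=0$ and $\mu\mu'=1$. They survive the specialization in Lemma 2, which completes the proof. ∎

A dense list of coefficients of degree $D$ in $s$ variables has length $\binom{D+s}{s}\ge(D/s)^s$. For dense input, the running time in Theorem 12 is therefore $2^{O(s^4\log s)}$ times a polynomial in the input length whose degree does not depend on $s$.

## 5 Lower Bounds

We assume the Exponential Time Hypothesis (ETH) in its randomized form: 3-SAT with $n$ variables has no bounded-error algorithm with running time $2^{o(n)}$. We use two standard consequences.

- Subset Sum with $k$ numbers cannot be solved in time $2^{o(k)}$ times a polynomial in the input length. This follows from sparsification [16] and the textbook reduction from 3-SAT.
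- The existence of a $k$-clique in an $n$-vertex graph cannot be decided in time $f(k)n^{o(k)}$ for any computable $f$ [7].

We encode $n^2$ Boolean choices in $O(n)$ program variables. Each variable will be a polynomial in a counter $t$, and its values at $t=1,\dots,n$ will store $n$ choices. The size of the loop bounds the degrees of these polynomials, by the following Vandermonde argument.

**Lemma 13.** *Let $\varphi\in\mathbb C[u,u^{-1}]$ and $k\ge1$. If $\varphi^k$ has at most $k+1$ terms, then $\varphi$ has at most two terms.*

*Proof.* Assume that $\varphi$ has at least two terms, so that it has a root $\zeta\ne0$. Write $\varphi^k=\sum_{j=0}^kc_ju^{e_j}$ with distinct $e_j$. Applying powers of $u\,\frac{d}{du}$ at $\zeta$ gives
$$\sum_{j=0}^k c_j\zeta^{e_j}e_j^i=0\qquad(0\le i<k).$$
If $\zeta$ were a multiple root of $\varphi$, this would also hold for $i=k$, forcing all $c_j=0$. So $\zeta$ is simple.

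The kernel of the matrix $(e_j^i)_{0\le i<k,\,0\le j\le k}$ is spanned by one vector, which has no zero entries. Hence every nonzero root $\zeta'$ of $\varphi$ satisfies $(\zeta'/\zeta)^g=1$, where $g=\gcd_j(e_j-e_0)$. Conversely, every such $\zeta'$ is a root, since $u^{-e_0}\varphi^k$ is a Laurent polynomial in $u^g$. Thus $\varphi$ is a monomial times $u^g-\zeta^g$. ∎

**The invariant.** Consider a Subset Sum instance with integers $w_{ij}$, $1\le i,j\le n$, and target $\tau$, where $n\ge4$. Any instance takes this form after padding with zeros. Put $s=7n-1$ and $d=r=1$.

Introduce variables $t_a$ for $a\in\{1,\dots,n\}\cup\{2n,3n,\dots,6n\}$. The observed variable is $t=t_1$. The equations
$$t_{a+1}=t\,t_a\quad(1\le a<n),\qquad t_{(a+1)n}=t_nt_{an}\quad(1\le a\le5)$$
force $t_a=t^a$. In these variables, every polynomial in $t$ of degree at most $n$ is affine, and every one of degree at most $7n$ is at most quadratic.

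Let $\Pi(t)=\prod_{j=1}^n(t-j)$. Let $G_i(t)$ be the polynomial of degree less than $n$ with $G_i(j)=w_{ij}\Pi'(j)$ for $1\le j\le n$. Put $e_0=0$, and choose distinct $e_1,\dots,e_{n+2}$ in $\{3n+1,\dots,5n-1\}\setminus\{4n\}$.

Introduce further variables $f_1,f_2,b_1,\dots,b_n,y_0,\dots,y_{n+2}$. For an integer $C$, abbreviate $\bar y_i=y_i-Ct^{e_i}$ and impose
$$f_1=t^{s-1},\qquad f_2=(t-1)^{s-1},\tag{5}$$
$$b_i(b_i-1)=\Pi(t)\,\bar y_i\qquad(1\le i\le n),\tag{6}$$
$$\sum_{i=1}^nG_i(t)\,b_i-\tau t^{n-1}=\Pi(t)\,\bar y_{n+1}+\bar y_0,\tag{7}$$
$$\bar y_{n+2}=t^{6n}\,\bar y_0.\tag{8}$$

Written in the $t_a$, all equations have degree at most two. They can be constructed in polynomial time, with denominators cleared. They use $3n+10\le s$ variables, and the remaining variables are unconstrained. Call this synthesis instance $\mathcal I_C$.

If (7) holds in $\mathbb C[t]$ and $\deg\bar y_0<n$, then Lagrange interpolation shows that the coefficient of $t^{n-1}$ in $\bar y_0$ is
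$$\sum_{j=1}^n\frac{\bar y_0(j)}{\Pi'(j)}=\sum_{i,j}w_{ij}\,b_i(j)-\tau.\tag{9}$$

**Proposition 14.** *The Subset Sum instance is solvable if and only if $\mathcal I_C$ is solvable for some $C\in\{0,\dots,n+3\}$.*

*Proof.* Suppose that $\mathcal I_C$ is solvable. Apply Lemma 5, and choose a column $e$ of $E$ with $\pi P\operatorname{diag}(v)e\ne0$. The curve $u\mapsto P\operatorname{diag}(u^e)v$ satisfies all equations, and its coordinate $t(u)$ is not constant. All its coordinates have their exponents in one set $\mathcal E$ of size at most $s$.

By (5) and Lemma 13, both $t$ and $t-1$ have at most two terms. One of them has a nonzero constant term. Hence $t=\alpha u^a+\beta$ with $\alpha\neq0$ and $a\ne0$, and one of $f_1,f_2$ has all the exponents $0,a,\dots,(s-1)a$. These exponents exhaust $\mathcal E$. Every coordinate is therefore a polynomial in $t$ of degree at most $s-1=7n-2$.

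Now (6) gives $b_i(j)\in\{0,1\}$, and (8) gives $\deg\bar y_0\le n-2$. By (9), $\sum w_{ij}b_i(j)=\tau$.

Conversely, let $\sum w_{ij}\beta_{ij}=\tau$ with $\beta_{ij}\in\{0,1\}$. Choose $b_i\in\mathbb Q[t]$ with $b_i(j)=\beta_{ij}$. By adding multiples of $\Pi$, give the $b_i$ distinct degrees in $\{n+1,\dots,3n-1\}\setminus\{2n\}$. Define $\bar y_1,\dots,\bar y_n$ by (6), define $\bar y_{n+1}$ and $\bar y_0$ as the quotient and remainder in (7), and define $\bar y_{n+2}$ by (8). By (9), $\deg\bar y_0\le n-2$. Thus all $\bar y_i$ have degree less than $s$.

The polynomials
$$t_a,\qquad f_1,\qquad f_1-f_2,\qquad b_i,\qquad t^{e_0},\dots,t^{e_{n+2}}$$
have pairwise distinct degrees. Complete them by monomials to a basis of the polynomials of degree less than $s$. Assign these additional monomials to the unconstrained variables, and put $y_i=\bar y_i+Ct^{e_i}$.

We obtain a vector $x(t)$ of $s$ polynomials that satisfies the equations of $\mathcal I_C$. The determinant of its coefficient matrix is a polynomial in $C$ of degree exactly $n+3$. For some $C\in\{0,\dots,n+3\}$, the entries of $x(t)$ therefore form a basis. Then $x(t+1)=Bx(t)$ for some $B\in\mathrm{GL}_s(\mathbb Q)$. The loop $(x(0),B)$ satisfies the invariant, and its observed variable takes the values $0,1,2,\dots$. ∎

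**Theorem 15.** *Under the randomized ETH, no bounded-error algorithm decides loop synthesis*

1. *in time $2^{o(s^2)}\|p\|^{O(1)}$, even for $D=2$ and $d=r=1$; or*
2. *in time $f(s)\,D^{o(s)}\|p\|^{O(1)}$ for a computable $f$, even for $d=s$ and $r=1$.*

*Proof.* By Proposition 14, an algorithm as in item 1 would solve Subset Sum with $n^2$ numbers in time $2^{o(n^2)}$ times a polynomial.

For item 2, take a graph on $\{1,\dots,n\}$ and let $s=k+1$. For $1\le i\le k$ and $1\le i<j\le k$, respectively, impose
$$\prod_{a=1}^n(x_i-a)=0,\qquad\prod_{(a,b)\text{ adjacent}}(x_i+nx_j-a-nb)=0.$$
These equations have degree at most $n^2$ and polynomial length. They are solvable exactly when the graph has a $k$-clique. In that case, a loop can keep $x_1,\dots,x_k$ fixed and double $x_s$, starting from $x_s=1$. An algorithm as in item 2 would therefore decide the existence of a $k$-clique in time $f(k+1)n^{o(k)}$. ∎

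## 6 Related Work

**Synthesis.** We build on the model and completeness theorem of Humenberger and Kovács [15], developed further in [14]. Their PCPs describe all loops for an invariant, whereas our algorithms find one loop of the required dimension. Non-trivial loops are constructed for pure difference binomial ideals in [19] and for a single quadratic equation in [12]. Templates with polynomial updates are treated in [4].

Ait El Manssour, Kenison, Shirmohammadi and Varonka [1] show that weak synthesis over $\mathbb Z$ or $\mathbb Q$ is as hard as Hilbert's tenth problem over that ring. For loops of bounded bit size, they prove NP-hardness and membership in PSPACE. We work over $\bar{\mathbb Q}$ and impose no bound on bit size.

The closest complexity result is that of [2]. It decides whether a given variety *equals* the orbit closure of a commutative, for instance cyclic, matrix group. In our notation it takes time $(mD)^{\operatorname{poly}(s)}$ and enumerates $D^{O(s^2)}$ lattices. It covers equality with reducible varieties, which we do not treat. Theorem 8 adapts its lattice enumeration, and the use of primes as eigenvalues comes from [10, 19]. Kahle and Vill [17] recognize toric ideals up to a linear change of coordinates through their symmetries. Our loops may run on an unknown proper subvariety, so they need not be symmetries of the given variety.

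**Algebraic Reasoning.** Cutting down a variety by repeated tangency conditions is the method of Hrushovski and Pillay [13]. Binyamini [5] sharpened it to degree bounds in terms of Newton polytopes. His bounds have the shape $f(s)D^s$ when only $s$ variables occur with degree $D$. They are the closest geometric antecedent of Theorem 12, but they bound degrees rather than running time. Guth and Zahl [11] use tangency conditions of degree $O(D)$ to locate curves on surfaces.

Chistov [8] constructs smooth covers and local parameters in time polynomial in $C(N)D^N$ for $N$ variables. Here $N=\Theta(s^2)$, which is why we need separate degree bounds for heavy and light variables. The principle behind Lemma 10, that vanishing theorems trade multiplicity for degree, is classical; see Esnault and Viehweg [9] and [20, Chapter 10]. Our contribution is its use as a halving step at fixed bidegree, which keeps both the degrees and the search tree small.

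## 7 Conclusions

We strengthened the completeness theorem of [15] to loops of prescribed dimension, for invariants in the current state. The problem can be solved deterministically in time $D^{O(s^2)}$ and with randomization in time $f(s)D^{O(s)}$, up to polynomial factors. Under the randomized ETH, both exponents of $D$ have the right order.

A gap remains between our factor $f(s)=2^{O(s^4\log s)}$ and the excluded bound $2^{o(s^2)}$. We also do not know whether that lower bound persists for $d=s$ and $r=1$. Derandomizing Theorem 12 and extending it to parameterized loops are further open problems.
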